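# Optimal Adaptive Staggered Rollouts When the Effect Size Is Unknown

Claude

*Autonomous unpublished manuscript*

The best schedule for an irreversible treatment depends on the duration of the experiment, and the right duration depends on the effect being measured. We determine the cost of this circularity in the two-way fixed-effect model with a constant effect and independent Gaussian noise of known variance. Let $e_t$ be the efficiency of a rollout after $t$ periods, relative to the best design for that duration. We show that every rollout, however adaptive, satisfies $\sum_t e_t/t\le 6$, and that the constant is sharp. We then study level-$\alpha$ sequential experiments on $N$ units that must detect each effect $\tau$ in a range of logarithmic width $\Lambda$ within $C\sigma^2/(N\tau^2)$ periods, with power $1-\beta$. As $\alpha,\beta\to0$, $\Lambda\to\infty$ and $N/\Lambda\to\infty$, with $N\tau^2/\sigma^2$ bounded over the range, the smallest feasible $C$ is asymptotic to the root of an explicit equation. This root lies within a factor of two of $\max\{24\log(1/\alpha),\,4\Lambda\log(1/\beta)\}$, and an explicit adaptive algorithm attains it. In this regime an unknown effect size multiplies the cost of power by a full logarithm, but does not multiply the cost of significance. The result extends to cumulative effects with known discrete covariates and carryover of fixed length.

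*Key words:* Adaptive Experimental Design, Staggered Rollouts, Sequential Testing, Irreversible Treatment, Statistical Power

## 1. Introduction

Many interventions cannot be withdrawn once they are introduced. Xiong, Athey, Bayati and Imbens (2019) showed how to schedule them: with unit and time effects and a duration of $T$ periods, the treated fraction should grow linearly at rate $1/T$.

To use this rule one must choose $T$. A power calculation makes $T$ proportional to $1/\tau^2$, so a tenfold uncertainty about the effect is a hundredfold uncertainty about the duration. In an ordinary A/B test one simply keeps sampling until the evidence is sufficient, at the price of an iterated logarithm.

A rollout faces a further obstacle. A unit that was treated long ago contributes little new information, because the effect has been absorbed into its fixed effect. Untreated units are therefore a finite stock. Spending them quickly leaves nothing for detecting a small effect, and spending them slowly delays the detection of a large one. Xiong et al. close by asking how a design should adapt to incoming data when reversal is impossible or costly. We study this question when the unknown is the size of the effect.

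Our first result is a budget law. Each switch per unit buys at most six units of efficiency, to be spread over logarithmic time (Theorem 1). A schedule in which the treated fraction grows like $\log t$ spends this budget almost fully over wide ranges (Theorem 2).

Our main result gives the asymptotically optimal detection time over all adaptive designs and all sequential tests (Theorem 3). It is governed by the efficiency that remains available after a fraction $u$ of the time and a fraction $v$ of the units have been used. The answer depends on this function only through the areas of its superlevel sets. Table 1 compares it with two benchmarks.

| Effect size | Design | Leading-order constant $C$ |
|---|---|---|
| Known | Linear rollout | $24\big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\big)^2$ |
| Unknown | Any fixed schedule | at least $4\Lambda\big(\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\big)^2$ |
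| Unknown | Best adaptive rollout | the root $c$ of (6), of order $\log(1/\alpha)+\Lambda\log(1/\beta)$ |

**Table 1.** Detection time $C\sigma^2/(N\tau^2)$ in the regime of Theorem 3.

Section 2 states the problem, Section 3 gives the results, and Section 4 describes the algorithm. Proofs are in the appendices.

### 1.1. Related Literature

The closest work is Xiong et al. (2019). Its journal version (Xiong et al. 2024) adds an algorithm that updates assignments and stops when the estimated precision reaches a target. The unknown there is the noise variance, which can be learned without treating anyone. The effect size cannot be learned that way.

Optimal stepped wedge designs of fixed duration are studied by Lawrie et al. (2015), Girling and Hemming (2016), and Hooper and Girling (2026); Watson et al. (2023) give a survey. Grayling et al. (2017, 2022) propose early stopping and response-adaptive allocation for such trials. We know of no earlier lower bound on the cost of an unknown duration or effect size that covers all adaptive rollouts.

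When information accrues at a constant rate, the iterated-logarithm cost goes back to Farrell (1964) and Robbins (1970); see also Howard et al. (2021). Mathis and Waudby-Smith (2026) and Clerico et al. (2026) study finite horizons and deadlines in anytime-valid inference.

We borrow several ideas. Spreading a fixed stock over logarithmically many scales is familiar from one-way trading (El-Yaniv et al. 2001). Learning a parameter and then adopting the design that is optimal for it is due to Chernoff (1959). Our probes use multistage screening, as in Haupt et al. (2011). The final test is Robbins's normal mixture, and the lower bounds use standard changes of measure.

## 2. Model and Problem Statement

### 2.1. Data Model

**Assumption 1 (Data Model).** For units $i=1,\dots,N$ and periods $t=1,2,\dots$,
$$Y_{it}=\mu_i+\gamma_t+\tau z_{it}+\varepsilon_{it},\qquad z_{it}\in\{0,1\}.\tag{1}$$
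The fixed effects are arbitrary. The $\varepsilon_{it}$ are independent $N(0,\sigma^2)$, with $\sigma$ known.

**Assumption 2 (Irreversibility).** $z_{it}\le z_{i,t+1}$ for all $i$ and $t$.

A *policy* chooses each period's assignments from earlier data and independent randomization. Time is counted from the first recorded period, so historical data count as periods in which nobody was treated.

Let $\ddot z$ be the residual from regressing the first $t$ periods of $z$ on unit and time indicators. Define the information $I_t=\sum\ddot z_{ir}^2$ and the score $S_t=\sum\ddot z_{ir}Y_{ir}$. For a fixed schedule, the least squares estimator $S_t/I_t$ has variance $\sigma^2/I_t$.

Let $F_t$ be the treated fraction and put $D_{rs}=F_s-F_r$. Under Assumption 2, the assignment vectors of periods $r<s$ differ by a binary vector with $ND_{rs}$ ones. Writing a sum of squared deviations in terms of pairwise differences gives
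$$I_t=\frac Nt\sum_{r<s\le t}D_{rs}(1-D_{rs}).\tag{2}$$
By Theorem 1 of Xiong et al. (2019), this is largest, ignoring rounding, at $F_r=(2r-1)/(2t)$. Its value there is $I_t^*=N(t^2-1)/(12t)$.

### 2.2. Objective

For $t\ge2$, the *efficiency* of a realized design is $e_t=I_t/I_t^*$. For a policy together with arbitrary estimators $\hat\tau_t$ based on the first $t$ periods, define
$$\tilde e_t=\frac{\sigma^2/I_t^*}{\sup_{\tau,\mu,\gamma}\mathbb E(\hat\tau_t-\tau)^2}.$$
The two agree for least squares under a fixed schedule.

For testing, fix $0<\tau_{\min}<\tau_{\max}$ and put $\Lambda=\log(\tau_{\max}^2/\tau_{\min}^2)$. Call $C$ *feasible* if some irreversible policy and sequential test satisfy the following for all values of the fixed effects:

1. If $\tau=0$, the probability of ever rejecting is at most $\alpha$.
2. If $\tau_{\min}\le|\tau|\le\tau_{\max}$, then with probability at least $1-\beta$ the test rejects by the deadline
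$$T(\tau)=\frac{C\sigma^2}{N\tau^2}.\tag{3}$$

Our goal is to find $C^*$, the infimum of the feasible values.

## 3. Results

### 3.1. Efficiency When the Duration Is Unknown

**Theorem 1 (Budget Law).** Suppose Assumption 1 holds and the policy changes the treatment status of each unit at most $k$ times. Then
$$\sum_{t\ge2}\frac{e_t}{t}\le 6k$$
on every sample path. The same bound holds for $\tilde e_t$. Under Assumption 2 we may take $k=1$.

No rollout is therefore efficient at all durations. If reversals are allowed but costly, keeping a constant efficiency from period $T_0$ to period $T_1$ requires at least of order $\log(T_1/T_0)$ switches per unit.

**Theorem 2 (Logarithmic Rollout).** Suppose Assumptions 1–2 hold, $T_0$ is even, and $H=\sum_{t=T_0}^{T_1-1}1/t\ge2$.

(a) For every policy and all estimators,
$$\min_{T_0\le t\le T_1}\tilde e_t\le\frac{6H-3}{(H+1)^2}.$$

(b) Put $f=1/(H+2)$. Set $F_t=0$ for $t\le T_0/2$, set $F_t=2f$ for $T_0/2<t\le T_0$, and set $F_{t+1}=F_t+f/t$ for $T_0\le t<T_1$. After each $F_t$ is rounded down to a multiple of $1/N$,
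$$e_t\ge\frac{t}{t+1}\left(\frac{6H}{(H+2)^2}-\frac6N\right)\qquad\text{for }T_0\le t\le T_1.$$

Both bounds are asymptotic to $6/H$ as $H$, $T_0$ and $N/H$ grow. Hence the constant in Theorem 1 is sharp for $k=1$.

**Remark 1.** Take a hundredfold range of durations, with $N$ and $T_0$ large. The logarithmic rollout is at least 63% efficient throughout, and no policy can guarantee 79%. A linear rollout planned for $T$ periods has limiting efficiency $1-(1-\min\{t/T,T/t\})^2$ at period $t$, so the best choice of $T$ guarantees only 19%.

### 3.2. Optimal Detection When the Effect Size Is Unknown

An adaptive policy can speed up when the evidence warrants it. To measure what is then still attainable, rescale time to $[0,1]$. For nondecreasing $F:[0,1]\to[0,1]$ put
$$\mathcal I(F)=12\iint_{r<s}\big(F(s)-F(r)\big)\big(1-F(s)+F(r)\big)\,dr\,ds.$$
By (2), the step function $r\mapsto F_{\lceil rt\rceil}$ has $\mathcal I=12I_t/(Nt)$. Define
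$$\Phi(u,v)=\max\{\mathcal I(F):\ F\ge v,\ F=v\text{ on }[0,u)\}.\tag{4}$$
This is the best efficiency when a fraction $v$ of the units was treated at the outset and the rollout resumes after a fraction $u$ of the time.

**Lemma 1.** For $u,v\in[0,1]$,
$$\Phi(u,v)=\begin{cases}1-u^3,&u\ge2v,\\ 1-v^3,&v\ge2u,\\ 12u(1-u)v(1-v),&uv\ge1/2,\\ 1-4uv\big(3u+3v-4\sqrt{2uv}\big),&\text{otherwise.}\end{cases}\tag{5}$$
A maximizer is $F(r)=\min\{1,v+(r-r_0)_+\}$ for $r\ge u$. In the four cases, $r_0$ equals $u/2$, $v/2$, $\frac12-(1-u)(1-v)$ and $u+v-\sqrt{2uv}$, respectively.

The function $\Phi$ is continuous and nonincreasing in each argument. The area
$$\mathcal A(y)=\operatorname{Area}\{(u,v)\in[0,1]^2:\Phi(u,v)>y\}$$
is continuous on $[0,1]$ and positive for $y<1$, with $\mathcal A(0)=1$ and $\mathcal A(1)=0$.

**Theorem 3 (Optimal Detection Time).** Suppose Assumptions 1–2 hold. Put $a=24\log(1/\alpha)$ and $b=4\Lambda\log(1/\beta)$, and let $c>a$ be the unique solution of
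$$\mathcal A(a/c)=b/c.\tag{6}$$
Consider any sequence of problems in which $\alpha\to0$, $\beta\to0$, $\Lambda\to\infty$, $N/\Lambda\to\infty$, and $N\tau_{\max}^2/\sigma^2$ is bounded. Then
$$C^*/c\to1 .$$

No relation among the rates of $\alpha$, $\beta$ and $\Lambda$ is required. The last condition ensures that the deadlines span many periods.

The root exists and is unique because $c\,\mathcal A(a/c)$ increases continuously from $0$ to $\infty$. On $[0,2^{-1/2}]^2$ we have $\Phi\ge9-6\sqrt2>1/2$, so $\mathcal A(1/2)\ge1/2$. It follows that
$$\max(a,b)\le c\le2\max(a,b).$$
Moreover $c\sim a$ if $b=o(a)$, and $c\sim b$ if $a=o(b)$.

The next bounds need no asymptotics. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and $z_\alpha$ for the upper $\alpha$ quantile of the standard normal law.

**Proposition 1.** Under Assumptions 1–2, if $\alpha+\beta<1$ then
$$C^*\ge4(\Lambda-\tfrac12)\,\mathrm{kl}(\alpha,1-\beta).$$
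A deterministic schedule fixed in advance requires $C\ge2(\Lambda-\frac12)(z_\alpha+z_\beta)^2$, whatever sequential test is used.

**Remark 2 (Value of adaptivity).** In the regime of Theorem 3 with $\alpha=\beta$, every fixed schedule needs asymptotically at least four times the optimal constant. When $b=o(a)$, it needs at least $\Lambda/6$ times that constant, while the best adaptive rollout matches the linear rollout planned with knowledge of $|\tau|$.

**Remark 3 (Cost of irreversibility).** Fix $\alpha$ and $\beta$ with $\alpha+\beta<1$, and keep the other conditions of Theorem 3. Then $C^*=\Theta(\Lambda)$. The lower bound is Proposition 1. For the upper bound, Theorem 3 gives $C^*\le2c$ once $\alpha,\beta,1/\Lambda$ and $\Lambda/N$ are small enough, and $C^*$ is nonincreasing in $\alpha$ and $\beta$. With free reversal, $C=O(\log\Lambda)$ suffices: swap two halves of the units every period and apply a union bound over $O(\Lambda)$ doubling times.

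#### 3.2.1. Overview of the Proof of Theorem 3

For the lower bound, consider the effect with deadline $T$, and suppose the information at time $uT$ is well below $2\sigma^2\log(1/\beta)/\tau^2$. With probability much larger than $\beta$, the data then still look as they would under the null. Rejection must come from the remaining periods, which requires $\Phi(u,v)\ge a/C$.

The policy must therefore keep gathering information under the null, at a rate inversely proportional to the height of the set $\{\Phi\ge a/C\}$ at the current $v$. A weighted form of the budget law converts this into $b/C\le\mathcal A(a/C)$.

For the upper bound, we release units at just that rate. The difficulty is that the policy must respond to weak signals without wasting its stock on false ones. Section 4 handles this with short probes of increasing size.

### 3.3. Extension to Covariates and Carryover Effects

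Consider the model
$$Y_{it}=\mu_i+\gamma_t+X_i^\top\psi_t+\sum_{l=0}^{\ell}\tau_lz_{i,t-l}+\varepsilon_{it},\tag{7}$$
where $z_{it}=0$ for $t\le0$ and the noise is as in Assumption 1. The target is the cumulative effect $\tau=\sum_l\tau_l$. The guarantees must hold for all $\psi_t$ and all lag profiles with that sum.

**Corollary 1.** If the $X_i$ are known and take at most $G$ values, with $G$ and $\ell$ fixed and known, then Theorem 3 holds unchanged in model (7).

## 4. Algorithm

From here on we set $\sigma=1$. For the testing problem, write $T_0=T(\tau_{\max})$ and $T_1=T(\tau_{\min})$.

The inputs are $C$, a small $\epsilon\in(0,1/8)$, and a continuous function $U:[0,v_1]\to(0,1)$ with $v_1\le1$. Appendix C chooses $U$ just below the boundary of $\{\Phi>a/C\}$. Put
$$\theta=\int_0^{v_1}U,\qquad \lambda=\frac{C\theta}{2\Lambda},\qquad x_t=\frac{\log^+(t\sqrt\Lambda/T_0)}{\log(T_1\sqrt\Lambda/T_0)},$$
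and define $V:[0,1]\to[0,v_1]$ by $\int_0^{V(x)}U=\theta x$.

Take $n=\lfloor(1-\epsilon)N\rfloor$ *main* units and keep the others in reserve. Below, $F_t$, $S_t$ and $I_t$ refer to the main units.

**Algorithm 1.**

1. **Trickle.** Until Step 4, follow $F_t=\lfloor nV(x_t)\rfloor/n$ for $t\le T_1$. Let $I_t^0$ be the information of this fixed schedule.

2. **Alarms.** Let $\delta_j=\tau_{\max}(1+\epsilon)^{-j/2}$ for $0\le j\le J$, where $J$ is the first index with $\delta_J\le\tau_{\min}$. Let $t_j$ be the first period with $I_t^0\ge\lambda/\delta_j^2$. At time $t_j$, start probe $j$ if $|S_{t_j}|/I_{t_j}\ge\epsilon\delta_j$.

3. **Probes.** A probe has up to $K=\lceil\log_2\log\Lambda\rceil+2$ consecutive stages. Stage $k$ lasts $d=\lceil\epsilon2^{-k}t_j\rceil$ periods. It takes $2m$ unused reserve units, where $m=\lceil2^{k+2}\lambda/(\epsilon^2\delta_j^2d)\rceil$, and treats half of them. Let $\hat\tau_{jk}$ be the difference in differences between these $d$ periods and the preceding $d$. The stage is passed if $|\hat\tau_{jk}|\ge\delta_j/2$; otherwise the probe ends. Probes may overlap.

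4. **Commit.** At the first time $s$ at which some probe $j$ has passed all $K$ stages, stop probing and set $\hat T=\lfloor T((1+2\epsilon)|\hat\tau_{jK}|)\rfloor$. Until period $\hat T$, follow the maximizer of $\Phi(s/\hat T,F_s)$ from Lemma 1, rounded down.

5. **Test.** Throughout, with $\rho=\tau_{\max}^{-2}$, reject as soon as
$$S_t^2\ge(I_t+\rho)\log\frac{1+I_t/\rho}{\alpha^2}.\tag{8}$$

If an assignment step cannot be carried out, all assignments are frozen.

## 5. Concluding Remarks

In the model studied here, irreversibility turns the iterated-logarithm cost of an unknown effect size into a full logarithm. Adaptation removes this factor from the cost of significance but cannot remove it from the cost of power.

**Managerial Implications.** When the duration is uncertain, treat a similar number of new units in each doubling of elapsed time. Check an early signal on a few reserve units before accelerating. Move to a linear rollout once the effect size is roughly known.

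**Future directions.** The constant in Theorem 3 is asymptotic, and Algorithm 1 has not been tuned or tested on data. For moderate ranges the bounds in Theorem 2 do not meet. The sharp constant at fixed $\beta$ remains open, as do the cases of unknown variance, serial correlation and unknown latent loadings.

## References

Chernoff, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics* **30** 755–770.

Clerico, E., T. Wegel, I. Azangulov, P. Rebeschini. 2026. Time-sensitive anytime-valid testing. arXiv:2605.06521.

El-Yaniv, R., A. Fiat, R. Karp, G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* **30** 101–139.

Farrell, R. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* **35** 36–72.

Girling, A., K. Hemming. 2016. Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. *Statistics in Medicine* **35** 2149–2166.

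Grayling, M., J. Wason, A. Mander. 2017. Group sequential designs for stepped-wedge cluster randomised trials. *Clinical Trials* **14** 507–517.

Grayling, M., J. Wason, S. Villar. 2022. Response adaptive intervention allocation in stepped-wedge cluster randomized trials. *Statistics in Medicine* **41** 1081–1099.

Haupt, J., R. Castro, R. Nowak. 2011. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* **57** 6222–6235.

Hooper, R., A. Girling. 2026. Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637.

Howard, S., A. Ramdas, J. McAuliffe, J. Sekhon. 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* **49** 1055–1080.

Lawrie, J., J. Carlin, A. Forbes. 2015. Optimal stepped wedge designs. *Statistics & Probability Letters* **99** 210–214.

Mathis, C., I. Waudby-Smith. 2026. Confidence horizons. arXiv:2608.03889.

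Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* **41** 1397–1409.

Watson, S., A. Girling, K. Hemming. 2023. Optimal study designs for cluster randomised trials: An overview of methods and results. *Statistical Methods in Medical Research* **32** 2135–2157.

Xiong, R., S. Athey, M. Bayati, G. Imbens. 2019. Optimal experimental design for staggered rollouts. arXiv:1911.03764. Journal version, 2024: *Management Science* **70**(8).

## Appendix A: The Budget Law and Its Consequences

**Lemma 2.** Fix a policy and a finite horizon. Draw the fixed effects independently from $N(0,\omega)$, and let $P_\tau$ be the resulting law of the data. The log likelihood ratio of $P_\tau$ to $P_0$ at time $t$ has the form
$$M_t=\tau\tilde S_t-\tau^2\tilde I_t/2.$$
Under $P_\tau$, given the past and the current assignments, $\Delta\tilde S_t\sim N(\tau\Delta\tilde I_t,\Delta\tilde I_t)$. As $\omega\to\infty$, $\tilde I_t\to I_t$ uniformly over assignment paths.

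*Proof.* Let $\Omega_t$ be the covariance matrix of the untreated outcomes up to time $t$, and whiten the data period by period. The whitened observation at time $t$ is $\tau\zeta_t$ plus independent standard normal noise, where $\zeta_t$ depends only on the assignments up to $t$. The policy's own probabilities cancel in the likelihood ratio. This gives the stated form with $\tilde I_t=\sum_{r\le t}\|\zeta_r\|^2=z^\top\Omega_t^{-1}z$. Finally, $\Omega_t^{-1}$ converges to the projection that removes unit and time effects, and there are finitely many assignment paths. ∎

A guarantee that holds for all fixed effects also holds under $P_\tau$. In the lower bounds we let $\omega\to\infty$ before any other limit, and write $I_t$ for $\tilde I_t$.

**Proof of Theorem 1.** Omitting the time indicators can only increase a residual sum of squares. So $I_t$ is at most the sum over units of $\sum_{r\le t}(z_{ir}-\bar z_{i,t})^2$, where $\bar z_{i,t}$ is the unit's mean up to time $t$.

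At time $r$, a unit's sum increases by $\frac{r-1}{r}(z_{ir}-\bar z_{i,r-1})^2$. This is zero if the unit has never switched. If its latest switch came just after period $p$, then $|z_{ir}-\bar z_{i,r-1}|\le p/(r-1)$, so the increase is at most $p^2/(r(r-1))$. Summing over $p<r\le t$ gives $p(t-p)/t$. Hence
$$e_t\le6w_t,\qquad w_t:=\frac{2}{N(t^2-1)}\sum_{\text{switches}}p\,(t-p)_+ .$$
For each $p\ge1$, telescoping gives
$$\sum_{t>p}\frac{2p(t-p)}{t(t^2-1)}=p\Big(\frac1p+\frac1{p+1}\Big)-\frac{p^2}{p(p+1)}=1.\tag{9}$$
Thus each switch contributes exactly $1/N$ to $\sum_tw_t/t$, which proves the pathwise bound.

For $\tilde e_t$, also draw $\tau$ from $N(0,\omega)$. By Lemma 2 its posterior variance is $1/(\tilde I_t+1/\omega)$. The worst-case risk is at least the Bayes risk, so Jensen's inequality gives
$$\tilde e_t\le\mathbb Ee_t+o(1)\qquad(\omega\to\infty).\tag{10}$$
The expectation is under the same law for all $t$ up to a finite horizon. Sum (10) with weights $1/t$, then let $\omega$ and the horizon tend to infinity. ∎

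**Lemma 3.** Under Assumption 2, the following hold on every path.

(i) $e_t\le6w_t-9w_t^2$.

(ii) $\sum_te_tU(F_t)/t\le6\int_0^1U$ for every nonincreasing $U\ge0$.

(iii) $\sum_tg_t/t\le1$, where $g_t=\frac1t\sum_{r\le t}(F_t-F_r)$.

*Proof.* (i) Take sums over $r<s\le t$. A switch after period $p$ is straddled by $p(t-p)$ pairs, whose average length is $t/2$. Therefore
$$\sum D_{rs}=\frac{w_t(t^2-1)}2,\qquad \sum D_{rs}(s-r)=\frac t2\sum D_{rs}.$$
Since $\sum(s-r)^2=t^2(t^2-1)/12$, Cauchy–Schwarz gives $\sum D_{rs}^2\ge\frac34w_t^2(t^2-1)$. Substitute these in (2).

(ii) Once the $i$th unit in order of adoption is treated, $U(F_t)\le U(i/N)$. By (9), the sum is at most $\frac6N\sum_iU(i/N)\le6\int U$.

(iii) A switch after period $p$ contributes $\frac1N\sum_{t>p}p/t^2\le1/N$. ∎

**Proof of Theorem 2.** (a) Freeze the design after $T_1$ and put $w=\min_{T_0\le t\le T_1}\mathbb Ew_t$. The sequence $w_t(t^2-1)/t$ is nondecreasing, so
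$$1\ge\sum_{t\ge T_0}\frac{\mathbb Ew_t}t\ge wH+w\,\frac{T_1^2-1}{T_1}\sum_{t\ge T_1}\frac1{t^2-1}\ge w(H+1).$$
The function $6w-9w^2$ is concave, and it increases on $[0,1/3]$. Lemma 3(i) and (10) now give the claim.

(b) Put $\kappa=f(1-2f)=f^2H$ and $K_t=\sum_{r\le t}D_{rt}(1-D_{rt})$. Before rounding, induction gives $\sum_{r\le t}D_{rt}=ft$ for $T_0\le t\le T_1$. Hence
$$K_{T_0}=\kappa T_0,\qquad K_{t+1}-K_t=\frac ft(t-2ft-f)=\kappa-\frac{f^2}t.$$
It follows that $K_t\ge\kappa t-f^2H=\kappa(t-1)$.

The double sum in (2) equals $\kappa T_0^2/2$ at $T_0$ and grows by $K_t$ at time $t$. It is therefore at least $\kappa t(t-1)/2$. Rounding changes each of its terms by at most $1/N$. Multiplying by $12/(t^2-1)$ gives the claim. ∎

**Proof of Proposition 1.** Let $C$ be feasible. Since $I_1=0$, we must have $T(\tau_{\max})\ge2$. The integers $t$ between $T(\tau_{\max})$ and $T(\tau_{\min})$ then satisfy $\sum1/t\ge\Lambda-\frac12$.

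For each such $t$, take $\tau^2=C/(Nt)$. By Lemma 2 and the data processing inequality,
$$\mathrm{kl}(\alpha,1-\beta)\le\frac{\tau^2}2\,\mathbb E_0I_t\le\frac C{24}\,\mathbb E_0e_t.$$
For a deterministic schedule, the Neyman–Pearson lemma gives $(z_\alpha+z_\beta)^2\le\tau^2I_t\le Ce_t/12$. In each case, divide by $t$, sum, and apply Theorem 1. ∎

**Proof of Lemma 1.** With $D=F(s)-F(r)$, both $\iint_{r<s}D$ and $2\iint_{r<s}D(s-r)$ equal $\int F(r)(2r-1)\,dr$. Expanding $\iint_{r<s}(D-(s-r))^2$ therefore gives
$$\mathcal I(F)=1-12\min_{r_0}\int_0^1\big(F(r)-v-r+r_0\big)^2dr.$$
For fixed $r_0$, minimizing pointwise over $v\le F\le1$ gives the stated $F$, which is monotone. The remaining loss is
$$\int_0^u(r-r_0)^2dr+\int_u^1\big[(r_0-r)_+^2+(r-r_0-1+v)_+^2\big]dr.$$
This is convex and differentiable in $r_0$, and its derivative vanishes at the stated values.

In the first two cases the loss is $u^3/12$ and $v^3/12$. In the third case $F=1$ on $[u,1]$, which gives (5) directly. In the fourth case $r_0\le\min(u,v)$ and $r_0+1-v\ge u$, and the loss is
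$$\tfrac13\big[r_0^3+(u-r_0)^3+(v-r_0)^3\big]=\tfrac13uv\big(3u+3v-4\sqrt{2uv}\big).$$

The formulas agree on their common boundaries. Monotonicity holds because the feasible set for $F-v$ shrinks as $u$ or $v$ grows. Level sets have zero area: $\Phi$ is a nonconstant polynomial in the third region, and elsewhere $1-\Phi$ is homogeneous of degree three and positive away from the origin. Finally, $\Phi>0$ on $[0,1)^2$ and $\Phi\le\Phi(0,0)=1$. These facts give the claims about $\mathcal A$. ∎

We will also use the following bound, which holds because $x(1-x)$ is 1-Lipschitz on $[0,1]$:
$$|\mathcal I(F)-\mathcal I(F')|\le12\|F-F'\|_1.\tag{11}$$

## Appendix B: The Lower Bound in Theorem 3

By passing to subsequences, we may assume here and in Appendix C that $a/c\to y_0$ and $b/c\to q_0=\mathcal A(y_0)$. Write $L=\log(1/\beta)$.

Fix $\eta\in(0,1)$ and suppose that $C=(1-\eta)c$ is feasible along a subsequence. We derive a contradiction. Assume first that $q_0>0$.

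**Step 1: Find a time at which the policy is unprepared.** Put $U(v)=\min\{u:\Phi(u,v)\le y_0\}$ if $y_0>0$, and $U\equiv1$ if $y_0=0$. Then $U$ is nonincreasing and $\int U=q_0$.

Fix a small $\epsilon\le1/3$ whose reciprocal is an integer. Round $U$ up to a positive multiple of $\epsilon$, and call the result $U_\epsilon$. By Lemma 3, the variables $X_s=e_sU_\epsilon(F_s)+\epsilon g_s$ satisfy
$$\sum_sX_s/s\le6q_0+7\epsilon .$$
Over the integers in $[T_0,\epsilon T_1]$ we have $\sum1/s=\Lambda-O(1)$. So eventually some deterministic $s$ in this range has $\mathbb E_0X_s\le6(q_0+2\epsilon)/\Lambda$.

By Markov's inequality, $X_s\le6(q_0+3\epsilon)/\Lambda$ with $P_0$-probability at least $\epsilon/2$. The function $U_\epsilon$ takes at most $1/\epsilon$ values. Hence there are a constant $u\in[\epsilon,1]$ and an event $E$, determined by time $s$, such that $P_0(E)\ge\epsilon^2/2$ and, on $E$,
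$$U_\epsilon(F_s)=u,\qquad ue_s\le\frac{6(q_0+3\epsilon)}\Lambda,\qquad g_s=O(1/\Lambda).$$

Choose $\tau>0$ with $T(\tau)=s/u$. This deadline lies in $[T_0,T_1]$, so $\tau$ is in the prescribed range. Put $t=\lfloor s/u\rfloor$. If $\epsilon$ is small enough, then eventually, on $E$,
$$\frac{\tau^2I_s}2\le\frac{Cue_s}{24}\le\frac{C(q_0+3\epsilon)}{4\Lambda}\le(1-\eta/2)L.\tag{12}$$

Now replace $F_r$ by $F_s$ for $r\le s$. The resulting schedule is feasible for $\Phi(s/t,F_s)$, and $s/t\ge u$. If $y_0>0$, then (11) gives, on $E$,
$$\frac{\tau^2I_t}2\le\frac C{24}\big(\Phi(u,F_s)+12g_s\big)\le\frac C{24}\big(y_0+o(1)\big)=(1-\eta+o(1))\log\frac1\alpha.\tag{13}$$

**Step 2: Rejection on $E$ is unlikely.** Let $R$ be the event of rejection by time $t$. Let $P'$ have density $e^{M_t-M_s}$ with respect to $P_0$. It agrees with $P_0$ up to time $s$ and uses the conditional laws of $P_\tau$ afterwards. We claim that $P'(E\cap R)\to0$.

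If $y_0=0$, then $t=s$ and $P'(R)=P_0(R)\le\alpha$. Suppose $y_0>0$, so that $\log(1/\alpha)$ has the order of $C$. Under $P'$, the difference $M_t-M_s$ is $\tau^2(I_t-I_s)/2$ plus a martingale with variance $O(C)$. By (13) and Chebyshev's inequality,
$$P'(E\cap R)\le P'\Big(E,\ M_t-M_s>(1-\tfrac\eta2)\log\tfrac1\alpha\Big)+\alpha^{-(1-\eta/2)}P_0(R)\to0 .$$

**Step 3: The resulting failure is too likely.** Under $P_0$, stop the martingale $\tau\tilde S$ before its predictable variance exceeds $2L$. By (12), this does not change it on $E$ up to time $s$. Chebyshev's inequality then gives
$$P_0\big(E,\ M_s<-(1-\eta/4)L\big)=O(1/L).$$
Since $dP_\tau/dP'=e^{M_s}$,
$$\beta\ge P_\tau(E\setminus R)\ge\beta^{1-\eta/4}\big(\epsilon^2/2-o(1)\big).$$
This is impossible as $\beta\to0$.

It remains to treat $q_0=0$, which means $y_0=1$. Take $s=0$, $\tau=\tau_{\max}$ and $t=\lfloor T_0\rfloor$, and let $E$ be the whole sample space. The bound $I_t\le Nt/12$ gives the conclusion of (13). Step 2 then shows that $P_\tau(R)\to0$, again a contradiction. ∎

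## Appendix C: The Upper Bound in Theorem 3

Fix $\eta>0$ and take $C=(1+\eta)c$. Then $a/C\to y<1$ and $b/C\to q<\mathcal A(y)$.

The set $\{\Phi>y\}$ is relatively open and closed under decreasing either coordinate. We can therefore choose a continuous $U:[0,v_1]\to(0,1)$ with
$$\theta=\int_0^{v_1}U>q,\qquad\min_v\Phi(U(v),v)>y.\tag{14}$$
Run Algorithm 1 with a fixed $\epsilon$ that is small enough for the steps below. In particular, require $(1-\epsilon)^2>q/\theta$. All estimates are uniform in $\tau$.

We have $L=(q/\theta+o(1))\lambda/2$. Hence $\lambda\to\infty$ and
$$e^{-\lambda}\le e^{-(1-\epsilon)^2\lambda/2}=o(\beta).\tag{15}$$
Also $C/\Lambda\to\infty$ and $C/L\to\infty$. Since $N\tau_{\max}^2$ is bounded, $T_0/\Lambda\to\infty$.

**Step 1: Level.** For the main units and $t\ge2$, form $\sqrt{(t-1)/t}\,(Y_t-\bar Y_{t-1})$ and subtract its cross-sectional mean. The fixed effects cancel. The noise vectors are independent standard normal vectors in the mean-zero subspace.

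The policy depends only on these transformed data and on the reserve. In the filtration they generate, the increments of $W_t=S_t-\tau I_t$ are conditionally $N(0,\Delta I_t)$. Averaging $\exp(hW_t-h^2I_t/2)$ over $h\sim N(0,1/\rho)$ gives a nonnegative martingale with mean one. By Ville's inequality, for every $\alpha'\in(0,1)$,
$$\mathbb P\Big(\exists t:\ W_t^2\ge(I_t+\rho)\log\frac{1+I_t/\rho}{\alpha'^2}\Big)\le\alpha'.\tag{16}$$
Taking $\tau=0$ shows that (8) has level $\alpha$.

**Step 2: Information from the trickle.** The derivative $V'=\theta/U(V)$ is continuous and positive. For fixed $\xi>0$, uniformly over $t\in[\xi T_0,T_1]$ and $\xi t\le r<s\le t$,
$$\Lambda D_{rs}=V'(x_t)\log(s/r)+o(1).$$
For all $r<s$ we have $\Lambda D_{rs}\le\|V'\|_\infty\log(s/r)+\Lambda/n$, which controls the remaining pairs as $\xi\to0$. Since $\iint_{0<r<s<1}\log(s/r)\,dr\,ds=1/2$, equation (2) yields
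$$I_t^0=(1+o(1))\,\frac{nt\theta}{2\Lambda\,U(V(x_t))},$$
uniformly on $[\xi T_0,T_1]$ for each fixed $\xi$. The same bound on $D_{rs}$ gives $g_t=O(1/\Lambda)$.

The sequence $I_t^0$ is nondecreasing, and $x_t$ changes by $o(1)$ when $t$ changes by a bounded factor. Since $\max U<1$, for small $\epsilon$ every $t_j$ is at most $T_1$, and
$$t_j=(1+o(1))\frac{U(V(x_{t_j}))}{1-\epsilon}\,T(\delta_j),\qquad I^0_{t_j}=(1+o(1))\frac\lambda{\delta_j^2}.\tag{17}$$

It follows that stage $k$ of a probe uses $O(4^kN/\Lambda)$ units. A whole probe uses $O(N\log^2\Lambda/\Lambda)=o(N)$ units and lasts at most $\epsilon t_j+K\le2\epsilon t_j$ periods.

**Step 3: The policy commits in time.** We analyze the algorithm with an unlimited reserve and show that it uses at most $\epsilon N$ reserve units. On that event the real algorithm behaves identically. We define the alarms on the uninterrupted trickle; they agree with the real alarms until the commitment.

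Each stage uses data that have not been examined before, and its estimate has variance $4/(md)$. So, conditionally on its being run,
$$\mathbb P\big(|\hat\tau_{jk}-\tau|>\epsilon\delta_j\big)\le2e^{-2^{k-1}\lambda}.\tag{18}$$
Let $j^*$ be the first index with $\delta_{j^*}\le|\tau|$. Call $j$ *early* if $|\tau|\le\epsilon\delta_j/2$. By (15), each of the following fails with probability $o(\beta)$.

*(i) Alarm $j^*$ sounds.* The Gaussian tail bound gives a failure probability of at most $e^{-(1-\epsilon)^2\lambda/2}$.

*(ii) Only $o(\Lambda)$ early alarms sound.* The standardized errors $\chi_j=W_{t_j}/(I^0_{t_j})^{1/2}$ are jointly Gaussian. By (17), their correlations are at most $2(1+\epsilon)^{-|j-j'|/2}$. Their covariance matrix therefore has norm at most a constant $B$.

Using $-\frac12\log(1-x)\le x$ for $0\le x\le1/2$, we get $\mathbb Ee^{\|\chi\|^2/(4B)}\le e^{(J+1)/(2B)}$. So $\|\chi\|^2\le2(J+1)+4B\lambda$, except with probability $e^{-\lambda}$. An early alarm requires $\chi_j^2\ge\epsilon^2\lambda/4$. Since $J=O(\Lambda)$, the number of early alarms is $O(\Lambda/\lambda+1)=o(\Lambda)$.

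*(iii) Probe $j^*$ fails no stage, and every final-stage estimate has error at most $\epsilon\delta_j$.* By (18) and $2^{K-1}\ge2\log\Lambda$, a union bound gives failure probability $O(e^{-\lambda})$.

*(iv) The stages after the first, over all early probes, use at most $\epsilon N/2$ units.* An early probe passes a stage only if its error exceeds $\epsilon\delta_j$. The expected number of these units is therefore at most
$$(J+1)\sum_{k\ge1}O(4^kN/\Lambda)\,e^{-2^{k-1}\lambda}=O(Ne^{-\lambda}).$$
Markov's inequality gives failure probability $O(e^{-\lambda})$.

Suppose (i)–(iv) hold. Then the policy commits at a time $s\le(1+2\epsilon)t_{j^*}$. The first stages of early probes use $o(\Lambda)\cdot O(N/\Lambda)=o(N)$ units. By (17), only $O(1)$ probes that are not early have started by then, and they use $o(N)$ units. With (iv), the reserve suffices.

**Step 4: The final rollout rejects.** In this step, the constants in $O(\epsilon)$ do not depend on $\epsilon$. The estimate used to commit satisfies
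$$|\hat\tau_{jK}-\tau|\le\epsilon\delta_j\le2\epsilon|\hat\tau_{jK}|.$$
Thus $(1-O(\epsilon))T(\tau)\le\hat T\le T(\tau)$. Put $v=V(x_{T(\tau)})$. Then $F_s\le v$, and (17) gives
$$s/\hat T\le(1+O(\epsilon))U(v)<1 .$$

After rescaling time, the realized schedule is within $g_s+O(1/n+1/\hat T)=o(1)$ in $L^1$ of the maximizer of $\Phi(s/\hat T,F_s)$. Apply (11), (14), and the monotonicity and uniform continuity of $\Phi$. For small $\epsilon$ there is a constant $\eta'>0$ such that eventually
$$Q:=\tau^2I_{\hat T}\ge\frac C{12}(y+\eta')\ge2\log\frac1\alpha+\frac{\eta'C}{24}.\tag{19}$$

We also have $Q\le C/12$, $\tau^2\rho\le1$, and
$$\log(1+I_{\hat T}/\rho)\le\log(1+Ce^\Lambda)=o(C).$$
Apply (16) with $\alpha'=\beta/2$ and recall that $L=o(C)$. Outside an event of probability $\beta/2$, this gives $|\tau S_{\hat T}|\ge Q-o(C)$.

Rule (8) rejects once $|\tau S_{\hat T}|$ reaches a threshold that is at most
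$$\big[(Q+1)\big(2\log(1/\alpha)+o(C)\big)\big]^{1/2}.$$
By (19), this threshold is eventually smaller than $Q$ by a fixed multiple of $C$. The test therefore rejects by time $T(\tau)$ with probability at least $1-\beta/2-o(\beta)$.

So $(1+\eta)c$ is eventually feasible. Together with Appendix B, this proves Theorem 3. ∎

**Proof of Corollary 1.** Model (7) contains model (1), so the lower bound carries over.

For the upper bound, form $N'=\lfloor\sqrt{N\Lambda}\rfloor$ groups. From each covariate stratum of size $N_h$, place $\lfloor N_h/N'\rfloor$ units in every group. The groups have a common size $m$ and equal covariate means, and $N'm\ge N-GN'=(1-o(1))N$.

Divide time into blocks of fixed length $d>\ell$. Treat whole groups, and do so only at the start of a block. Average the outcomes over each group and over the last $d-\ell$ periods of each block.

These averages satisfy Assumption 1 with $N'$ units, effect $\sum_l\tau_l$, and variance $\sigma^2/(m(d-\ell))$. They also meet the conditions of Theorem 3. Converting blocks back to periods gives $\limsup C^*/c\le d/(d-\ell)$. Let $d\to\infty$. ∎
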